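# On the Completeness of Bounded Asynchrony under Random Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded asynchrony is complete for the safety properties of $k$-synchronizable message passing systems. We ask whether it also determines what happens with probability one under a random scheduler. We consider finite-state processes with one FIFO buffer each, in systems where every pending message can eventually be received. For $k$-synchronizable systems of this kind, almost-sure reachability of a local state has the same answer for all finite buffer capacities of at least $k$ and all process speeds. Deciding it is PSPACE-complete for $k$ in unary. With unbounded buffers and the uniform scheduler, the problem is $\Pi^0_2$-complete, and the probability cannot be approximated. This holds for 1-synchronizable systems of nine deterministic processes that reach their target almost surely at every finite capacity. The reduction works simultaneously for all speeds in a bounded range fixed in advance.

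## 1 Introduction

Finite-state processes that communicate through unbounded FIFO buffers can simulate Turing machines [4], so their verification relies on restricting the computations that are explored. Bouajjani, Enea, Ji and Qadeer [3] proposed to explore computations made of phases in which at most $k$ messages are sent and then received. A system is *$k$-synchronizable* when each of its computations can be reordered into this form. Its buffers may still grow without bound, yet the bounded analysis finds every assertion violation and several kinds of deadlock. Later work has corrected and extended this theory [2,6,7,8].

These results describe what may happen in some computation. A programmer also wants to know that a request will be served. Against a worst-case scheduler this often fails, since a retry can lose the same race every time. The usual remedy is to make the scheduler random and ask for probability one. In a finite-state system, a target is reached almost surely exactly when it always remains reachable. This leads to our question: *is the synchronous analysis of a synchronizable system complete for almost-sure reachability?*

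We first show that it is, when buffers have a finite capacity. For finite-state $k$-synchronizable systems, the synchronous analysis decides in polynomial space whether a target always remains reachable. If every pending message can eventually be received, this property is equivalent to almost-sure reachability at each finite capacity of at least $k$, whatever the speeds of the processes.

Our main result is that no algorithm answers the question for unbounded buffers. Under the uniform scheduler, almost-sure reachability in 1-synchronizable systems is $\Pi^0_2$-complete, like almost-sure termination of arbitrary probabilistic programs [12]. The systems we construct have no priorities and no timeouts, and each of their computations is equivalent to one with rendezvous communication. The computing power lies entirely in the *distribution* of their traces.

A synchronizable system cannot use its buffers as exact counters. However, a backlog delays messages, and delays decide races. We store counters in the ratios between three growing segments of one backlog, and read them by a race against a second backlog. Every operation is noisy, but the errors are summable. The construction is also insensitive to the exact probabilities: given $R$, one system works for all speeds between $1$ and $R$.

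## 2 Motivating examples

Consider a variant of the elevator of [3]. A user sends `close` to the elevator forever. The elevator sends `open` to the door, which answers `opened`. If this answer is the next message that the elevator receives, it enters a target state $\ell$, in which it discards all further messages. Otherwise it discards messages up to the answer and tries again.

This system is 1-synchronizable, by the argument for Lemma 4 below. The target always remains reachable: it suffices that the user pauses for long enough. At any finite capacity, a random scheduler therefore reaches it almost surely.

Now let the buffers be unbounded, and let the user be twice as fast as the elevator. With probability at least $1/3$, the user has at all times taken more steps than the elevator, by the standard formula for a biased random walk. A `close` is then pending whenever `open` is sent, and $\ell$ is never reached.

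The example also contains a memory. Suppose that the elevator spends $w$ steps on each `close`, and that $z$ of them lie between two successive answers. While it works through them, about $2wz$ new ones arrive, and these form the next segment of its buffer. By choosing $w$, a finite-state process multiplies an unbounded quantity by a chosen constant.

## 3 Message passing systems

A *system* is a finite set $\mathbb P$ of processes, each a finite labeled transition system with one FIFO buffer. An action $\mathrm{send}(p,q,v)$, with $p\ne q$, appends the payload $v$ to the buffer of $q$. An action $\mathrm{rec}(q,v)$ removes $v$ from the head of that buffer. An *execution* is a finite sequence of transitions from the initial states and empty buffers. Its *trace* records the order of the actions on each process and the matching of receives with sends. A system is *deterministic* if no process ever has two enabled transitions. It is *receptive* if every message sent in an execution is received in some extension.

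**Synchronizability.** A *$k$-exchange* is a sequence of at most $k$ sends, followed by receives of some of these messages. A trace is *$k$-synchronous* if its actions can be listed as a concatenation of $k$-exchanges, respecting the order on each process. A system is *$k$-synchronizable* if the traces of all its executions are $k$-synchronous [3,7].

The *conflict graph* has one node per message. It has an edge $m\to m'$ when an action of $m$ precedes an action of $m'$ on the same process. No edge leads to an earlier exchange, so a cycle in a $k$-synchronous trace has at most $k$ nodes. If the graph is acyclic, a topological order shows that the trace is 1-synchronous.

**Random scheduling.** Give each process a speed $\sigma_p>0$, and fix a capacity $B\in\{1,2,\dots,\infty\}$. A send is disabled when its destination holds $B$ messages. At each step the scheduler picks one of the processes that can move, with probability proportional to its speed. It then picks one of that process's enabled transitions uniformly. The scheduler is *uniform* when all speeds are 1.

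For a local state $\ell$, let $\Pr_B(\ell)$ be the probability of visiting $\ell$. We call $\ell$ *always reachable* if, with unbounded buffers, every execution has an extension that visits $\ell$ at some point. We may assume that the owner of $\ell$ records in its state whether it has visited $\ell$.

## 4 Completeness for Finite Capacities

A process is *deaf* after an execution if it performs no further receive in any extension. An execution is *settled* if every process with a nonempty buffer is deaf. The future of a settled execution depends only on the local states and the heads of the buffers. Proofs for this section are in Appendix A.

**Lemma 1.** *Every execution of a $k$-synchronizable system has a settled extension.*

**Theorem 1.** *Given a $k$-synchronizable system, with $k$ in unary, receptiveness is decidable in polynomial space. Deciding whether a local state is always reachable is PSPACE-complete, and is hard already for receptive 1-synchronizable systems.*

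In a receptive system, settled executions have empty buffers. They can then be rescheduled within capacity $k$.

**Lemma 2.** *Let $e$ be an execution with a $k$-synchronous trace in which every message is received. Some execution with the same trace and the same local runs is a concatenation of $k$-exchanges.*

**Theorem 2.** *Let a system be receptive and $k$-synchronizable. For all speeds and every finite $B\ge k$, we have $\Pr_B(\ell)=1$ iff $\ell$ is always reachable.*

## 5 Computing with Backlogs

We now construct the systems used in the main result. Proofs for this section are in Appendix B.

### 5.1 Sign Machines

A race gives no reliable answer when it is close, so we use machines that tolerate ties. A *sign machine* has finitely many states, including distinct states $s_{\rm in}$ and $\mathsf{halt}$. Each state $s$ has an update $d(s)\in\{-3,\dots,3\}^2$, and each $s\ne\mathsf{halt}$ has two successors $s^+$ and $s^-$. A configuration is a pair $(s,r)$ with $r\in\mathbb Z^2$. It steps to $(s',r+d(s'))$, where

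- $s'=s^+$ if $\min(r_1,r_2)>0$;
- $s'=s^-$ if $\min(r_1,r_2)<0$;
- $s'$ is either successor if $\min(r_1,r_2)=0$.

**Lemma 3.** *From a Turing machine $\mathcal U$ one can compute a sign machine $M$ with the following properties. If $\mathcal U$ halts on all inputs, then $M$ has no infinite run from any configuration. Otherwise there is an $r$ such that no run from $(s_{\rm in},r)$ reaches $\mathsf{halt}$.*

### 5.2 The System

Fix a sign machine $M$ and an integer $R\ge1$, and let $W=10R^3\cdot32^3$. The system $\mathcal S(M,R)$ has nine processes: a controller $C$, a memory $A$, a timer $T$, two relays $P_1,P_2$, two sources $F_A,F_T$, and two sinks $K_A,K_T$.

- The sources send `tick` forever, to $A$ and to $T$ respectively.
- The sinks receive forever. An *idle step* of $A$ or $T$ is a send to its own sink.
- The relays forward *markers* along $C\to P_1\to P_2\to A$. Each marker carries a weight.
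- The memory $A$ holds a weight $w$, initially $W$. After receiving a tick, it takes $w-1$ idle steps. After receiving a marker, it adopts the marker's weight and sends `ack` to $C$.
- The timer $T$ takes $2R-1$ idle steps after receiving a tick. After receiving `probe`, it sends `reply` to $C$.

Number the markers and their acks from 0. The controller needs these numbers only modulo 6. It holds a state $s$ of $M$, initially $s_{\rm in}$, and begins by sending markers 0, 1 and 2. When it receives a reply, it records that its last probe is *answered*. When it receives ack $i$, it acts as follows.

1. If $i\equiv3\pmod 6$, it replaces $s$ by $s^-$ if the last probe is answered, and by $s^+$ otherwise.
2. If $s=\mathsf{halt}$, or if $i\equiv4\pmod 6$ and the last probe is unanswered, it enters the target $\ell$. There it only receives.
3. Otherwise it sends marker $i+3$. If $i\equiv1\pmod 6$, it then sends a probe to $T$.

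Marker $6n+j$, for $j\in\{1,2\}$, has weight $W\cdot32^{-d_j(s)}$, where $s$ is the state held when it is sent. All other markers have weight $W$. We write $w_i$ for the weight of marker $i$. The probe sent after ack $6n+1$ is called *probe $n$*.

**Lemma 4.** *The system $\mathcal S(M,R)$ is deterministic, receptive and 1-synchronizable, and $\ell$ is always reachable.*

### 5.3 Storing the Registers

In the rest of this section, buffers are unbounded and all speeds lie in $[1,R]$. We use the continuous-time form of the scheduler. Each process $p$ has an independent Poisson clock of rate $\sigma_p$, and at each ring it takes its enabled transition, if it has one. The resulting sequence of transitions has the law defined in Section 3. Put
$$\lambda=\sigma_{F_A}/\sigma_A,\qquad \mu=2R\,\sigma_{F_T}/\sigma_T .$$
Then $2\le\mu\le2R^2$, and every weight $w$ satisfies $\lambda w\ge10R^2\ge5\mu$.

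A reachable configuration in which $C$ is not in $\ell$ is *$N$-ready* if it satisfies three conditions:

- $A$ has just received a marker whose number is a multiple of 6, which we renumber as 0;
- markers 1 and 2 are in the buffer of $A$;
- the numbers $\bar z_0,\bar z_1,\bar z_2$ of ticks before, between and after these two markers are all at least $N$.

In such a configuration the relays hold no marker, $C$ waits with an empty buffer, and no probe is pending. Its *value* is $(s_0,r^0)$, where $s_0$ is the state held by $C$, and $r^0_1,r^0_2$ are the unique integers with
$$\frac{\mu}{8}\ \le\ 32^{\,r_j^0}\,\frac{w_j\bar z_j}{w_0\bar z_0}\ <\ 4\mu. \tag{1}$$

Start the clocks at a ready configuration. Let $t_i$ be the time at which $A$ receives marker $i$, so $t_0=0$, and put $x_i=t_{i+1}-t_i$. Let $s_{n+1}$ be the state chosen at ack $6n+3$, and put $r^{n+1}=r^n+d(s_{n+1})$. All statements below concern only markers that are actually sent.

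**Lemma 5.** *For all $N$ larger than a constant depending on $R$, and every $N$-ready configuration, there is an event $G$ of probability at least $3/4$ on which the following hold.*

*(a) We have $t_1\ge N/(2R)\ge 2$. For $i\ge1$, the controller has received ack $i$ and performed the resulting sends by time $1.01\,t_i$.*

*(b) For all $i$, we have $t_{i+3}\ge4\mu t_i$.*

*(c) For all $n$ and $j\in\{1,2\}$, we have $\mu/9\le32^{\,r_j^n}\,x_{6n+j}/x_{6n}\le5\mu$.*

The unknown factor $\lambda$ multiplies all three segments and cancels in their ratios. The other unknown, $\mu$, is absorbed by the choice of origin in (1).

### 5.4 Reading the Registers

The timer is overloaded, so a probe sent at a large time $t$ returns at about time $\mu t$. Probe $n$ races against ack $6n+3$. If both registers are positive, the intervals $x_{6n+1}$ and $x_{6n+2}$ are short and the ack wins. If one register is negative, its interval is long and the probe wins.

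**Lemma 6.** *There is an almost surely finite time $\theta$, determined by the clocks of $T$ and $F_T$ and by the starting state and buffer of $T$, with the following property. On $G$, if probe $n$ is sent at time $\theta$ or later, then it is answered before ack $6n+4$ is received, and $(s_n,r^n)\to(s_{n+1},r^{n+1})$ is a step of $M$.*

## 6 Undecidability results

Proofs for this section are in Appendix C.

**Theorem 3.** *From a Turing machine $\mathcal U$ and an integer $R\ge1$, one can compute a deterministic, receptive, 1-synchronizable system of nine finite-state processes, and a local state $\ell$, such that:*

1. *$\Pr_B(\ell)=1$ for every finite $B$ and all speeds;*
2. *if $\mathcal U$ halts on all inputs, then $\Pr_\infty(\ell)=1$ for all speeds in $[1,R]$;*
3. *otherwise, $\Pr_\infty(\ell)<1$ for all speeds in $[1,R]$.*

The third item of the following corollary shows that the difficulty can be stated with finite buffers alone.

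**Corollary 1.** *Consider deterministic, receptive, 1-synchronizable systems of nine processes under the uniform scheduler.*

1. *Deciding whether $\Pr_\infty(\ell)=1$ is $\Pi^0_2$-complete.*
2. *No algorithm computes $\Pr_\infty(\ell)$ to within a given rational $\varepsilon>0$.*
3. *It is $\Pi_2^0$-complete to decide whether, for each $\varepsilon>0$, there is a number of steps within which $\ell$ is visited with probability at least $1-\varepsilon$ at every finite capacity.*

The flow-boundedness condition of [3] does not restore decidability. It bounds the number of consecutive receives of a process, and the number of consecutive sends before a receive. Our system satisfies it once the receive loops of the sinks and of $\ell$ are deleted. This deletion gives up receptiveness, but preserves 1-synchronizability and $\Pr_\infty(\ell)$.

We do not know the least number of processes needed for undecidability. We also do not know whether a single system can serve for all positive speeds.

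## 7 Related Work

The theory of [3] was corrected and extended to peer-to-peer buffers by Di Giusto, Laversa and Lozes [7], who also showed that the existence of a suitable $k$ is decidable [8]. Bollig et al. [2] obtain model checking for logical properties of traces. Delpy, Muscholl and Sutre [6] give PSPACE procedures for exchanges of unbounded size. They require the sequence of exchanges to be itself an execution. For receptive systems this makes no difference (Appendix A), so our lower bounds also apply to their class. These works study properties of individual traces. To our knowledge, almost-sure reachability has not been studied for synchronizable systems.

The closest precedent for Theorem 2 is due to Lange and Yoshida [14]. For peer-to-peer buffers, they show that $k$-synchronizability and eventual reception imply that every available send can be performed within the bound $k$. The acyclicity test in the proof of Theorem 1 follows the graph-summarization approach of [3,7].

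Almost-sure control-state reachability is decidable for probabilistic lossy channel systems and for probabilistic vector addition systems with constant weights [1]. These models are *decisive*: almost every run reaches the target or a state from which it is unreachable. Finkel, Haddad and Ye [9] show that decisiveness is undecidable for probabilistic counter machines, and for Petri nets with polynomial weights. Theorem 3 shows that it is undecidable for 1-synchronizable systems, where the weights are constant and reachability is in PSPACE.

The closest phenomenon occurs in stochastic chemical reaction networks. Their reachability problem is decidable, yet they simulate register machines with small error [16], and the errors can be made finite in number [5]. There, reaction rates grow with the numbers of molecules. Gamarnik and Katz [10] simulate counter machines in queueing networks with priorities and deterministic timing. Encoding a counter in a duration is familiar from hybrid automata [11]. The counter machine in Lemma 3 follows Kurtz and Simon [13]. The new ingredient here is a simulation with random timing and imprecisely known speeds, carried out while every conflict graph stays acyclic.

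## References

1. P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. *LMCS* 3(4), 2007.
2. B. Bollig, C. Di Giusto, A. Finkel, L. Laversa, É. Lozes, A. Suresh. A unifying framework for deciding synchronizability. CONCUR 2021.
3. A. Bouajjani, C. Enea, K. Ji, S. Qadeer. On the completeness of verifying message passing programs under bounded asynchrony. CAV 2018. arXiv:1804.06612.
4. D. Brand, P. Zafiropulo. On communicating finite-state machines. *JACM* 30(2), 1983.
5. R. Cummings, D. Doty, D. Soloveichik. Probability 1 computation with chemical reaction networks. DNA 2014.
6. R. Delpy, A. Muscholl, G. Sutre. An automata-based approach for synchronizable mailbox communication. CONCUR 2024. arXiv:2407.06968.
7. C. Di Giusto, L. Laversa, É. Lozes. On the $k$-synchronizability of systems. FoSSaCS 2020.
8. C. Di Giusto, L. Laversa, É. Lozes. Guessing the buffer bound for $k$-synchronizability. CIAA 2021.
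9. A. Finkel, S. Haddad, L. Ye. About decisiveness of dynamic probabilistic models. CONCUR 2023.
10. D. Gamarnik, D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19(5), 2009.
11. T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *JCSS* 57(1), 1998.
12. B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. MFCS 2015.
13. S. A. Kurtz, J. Simon. The undecidability of the generalized Collatz problem. TAMC 2007.
14. J. Lange, N. Yoshida. Verifying asynchronous interactions via communicating session automata. CAV 2019.
15. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
16. D. Soloveichik, M. Cook, E. Winfree, J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing* 7(4), 2008.

## A Proofs of Section 4

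**Proof of Lemma 1.** Starting from an execution $e$, consider the processes in round-robin order forever. Whenever the current process has a nonempty buffer and is not deaf, extend the execution until that process receives. Let $\rho$ be the limit, which may be infinite.

If some message to $q$ is never received in $\rho$, then $q$ is deaf after some prefix of $\rho$. Otherwise $q$ would receive at each of its later turns and would reach that message. Choose a finite prefix $e_1$ of $\rho$, extending $e$, after which all such $q$ are deaf.

In the conflict graph of $\rho$, let $D$ be the set of messages from which a message sent in $e_1$ is reachable. We claim that $D$ is finite. Each node has finitely many predecessors. If $D$ were infinite, König's lemma would give an infinite path $m_0\leftarrow m_1\leftarrow\cdots$ of distinct messages. Infinitely many of them have the same sender, so there are $i$ and $j\ge i+k$ such that one process sends $m_i$ before $m_j$. The edge $m_i\to m_j$ closes a cycle with more than $k$ nodes in a finite prefix of $\rho$, which is impossible.

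Let $e_2$ be the subsequence of $\rho$ formed by the actions of the messages in $D$. It begins with $e_1$. With each action it contains all earlier actions of the same process, and with each receive it contains the matching send. Hence it is an execution. A message pending after $e_2$ is never received in $\rho$, so its destination is deaf. Thus $e_2$ is settled. ∎

**Proof of Theorem 1.** The *summary* of an execution consists of its final local states and the head payload of each nonempty buffer. We first test in polynomial space whether a given summary is reachable in a $k$-synchronizable system.

Guess a trace one exchange at a time, updating the local states. For each buffer that is to be nonempty, designate one unmatched send with the required payload as its head. Allow no unmatched send to the other buffers. Form a graph on the actions, with edges

- between successive actions of a process, and from each send to its receive;
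- between successive matched sends to a buffer, in their order of reception;
- from each matched send to the head of its buffer, and from that head to the other unmatched sends to the buffer.

The topological orders of this graph are exactly the executions with the guessed trace and heads. It therefore suffices to check acyclicity.

Create the head nodes at the start. Between exchanges, at most $3|\mathbb P|$ nodes can acquire further edges: the heads, the last action of each process, and the last matched send to each buffer. We retain only the reachability relation on these nodes, and reject if a cycle appears. Savitch's theorem gives the space bound. By enumerating summaries, we can also decide reachability of a local state.

Now take a reachable summary, reached by $e$, and let $Q$ be the set of processes with nonempty buffers. Let $\mathcal S'$ start in the local states of the summary with empty buffers, and with the receive transitions of the processes in $Q$ deleted. Its executions are exactly the continuations $f$ of $e$ in which no process of $Q$ receives. It is $k$-synchronizable, since we can erase the actions of $e$ from the exchanges of $ef$.

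The execution $e$ is settled iff $\mathcal S'$ cannot bring any $q\in Q$ to a state that accepts the head of its buffer. In that case the executions of $\mathcal S'$ are all the continuations of $e$.

By Lemma 1, the system fails to be receptive iff some settled execution has a nonempty buffer. Likewise, $\ell$ fails to be always reachable iff some settled execution has no extension that visits $\ell$. Both conditions can be checked by enumerating summaries.

For hardness, simulate a deterministic linear bounded automaton with one process per cell, passing the head as a message. Only one message is ever in transit, so the system is receptive and 1-synchronizable. Its unique maximal execution visits a designated state iff the automaton accepts. ∎

**Proof of Lemma 2.** Let $\prec$ be the partial order generated by the process orders, the edges from sends to their receives, and the order in $e$ of the sends to each buffer. Since all messages are received, the executions with the same trace and local runs as $e$ are exactly the linearizations of $\prec$.

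Take a listing of the trace as $k$-exchanges, and reorder the sends inside each exchange as they occur in $e$. Two sends to the same buffer in different exchanges are correctly ordered, because their receives are. The result is a linearization of $\prec$. ∎

The actions of a prefix of $e$ form a downward closed set for $\prec$. Restricting the linearization to them again gives an execution made of $k$-exchanges. Together with Lemma 1, this shows that for receptive systems our definition agrees with the stronger one in [6], for exchanges of size at most $k$.

**Proof of Theorem 2.** Suppose that $\ell$ is always reachable, and let $e$ be an execution within capacity $B$. Extend it to visit $\ell$, and then to a settled execution $e'$. By receptiveness, $e'$ has empty buffers. Let $g$ be the rearrangement of $e'$ given by Lemma 2. Its buffers never exceed $k$.

Follow $e$ by the remaining actions of $e'$ in the order of $g$. This is a linearization of the order $\prec$ of $e'$, hence an execution. Each of its prefixes beyond $e$ consists of the actions of $e$ together with those of a prefix of $g$. Suppose that these two contain $a_1,a_2$ sends to a given buffer, and $b_1,b_2$ receives from it. The sends to a buffer are totally ordered by $\prec$, and so are its receives. The buffer therefore has size
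$$\max(a_1,a_2)-\max(b_1,b_2)\le\max(a_1-b_1,\,a_2-b_2)\le B.$$
So the target is reachable from every reachable state of a finite Markov chain, and $\Pr_B(\ell)=1$.

Conversely, suppose that $\Pr_B(\ell)=1$, and let $e$ be any execution. Extend it to $e'$ with empty buffers, and take $g$ as above. The execution $g$ has positive probability at capacity $B$, so it has an extension that visits $\ell$. Since $g$ and $e'$ have the same local runs and final configuration, $e'$ has such an extension too. ∎

## B Proofs of Section 5

**Proof of Lemma 3.** Take a counter machine for $\mathcal U$. Build a machine with two further counters $n$ and $b$ that repeats the following loop:

1. Clear the work counters, and copy $n$ and $b$ into them.
2. Simulate $b$ instructions on input $n$, and stop if the simulation has stopped.
3. Increment $b$.

Each inner loop decrements a counter that it never increments. From any configuration, the machine therefore stops or reaches the start of the main loop. From there it stops iff $\mathcal U$ halts on $n$.

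Apply Minsky's prime-power encoding into two counters [15]. Begin each macro by clearing the auxiliary counter and stopping if the code is zero. Each macro terminates from any of its configurations, and unused prime factors are ignored. We obtain a two-counter machine that stops from every configuration if $\mathcal U$ is total. Otherwise it diverges from some configuration in its initial state.

A sign machine can test whether $\min r\ge1$ as follows. Branch once, and answer *no* on the minus branch. On the plus branch, subtract $(1,1)$ and branch again. If the second branch is minus, go to $\mathsf{halt}$. Otherwise add $(1,1)$ back and answer *yes*. Any answer given is correct. If $r_1\equiv r_2\equiv2\pmod3$, an answer is always given.

Let $r_j$ represent the counter value $\lceil r_j/3\rceil-1$. Begin each instruction with the test, and go to $\mathsf{halt}$ on *no*. An increment adds 3 to $r_j$. A conditional decrement subtracts 3 and tests. On *no*, it adds 3 back and takes the zero branch.

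The gadgets are acyclic. An infinite run therefore passes the opening test of some instruction, and from then on describes an infinite run of the two-counter machine. Conversely, from $r_j=3a_j+2$ in the initial state, every run simulates that machine on the values $a_1,a_2$. ∎

**Proof of Lemma 4.** Determinism is immediate. From any configuration, suspend the sources and $T$, and let the other processes run. The markers circulate until $C$ enters $\ell$, at the latest when its next probe goes unanswered. Then let everything except the sources run until it blocks. This takes finitely many steps and empties all buffers. So $\ell$ is always reachable and the system is receptive.

It remains to show that the conflict graph is acyclic. By the extension just described, we may assume that all messages are received.

Suppose that a process $p$ communicates only with $q$, and that their common messages occur in the same order on both. Every edge contributed by $p$ is then also contributed by $q$. A path through these messages follows the order on $q$ and can be replaced by one edge. Hence deleting $p$ and its messages does not affect acyclicity.

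This deletes the sources and the sinks. It then deletes $T$, since probes and replies alternate on both $T$ and $C$.

The ring $C\to P_1\to P_2\to A\to C$ remains. Give rank $4i+3h$ to hop $h\in\{0,1,2,3\}$ of marker $i$, where hop 3 is its ack. Each of $P_1,P_2,A$ sees increasing ranks. So does $C$, because ack $i$, of rank $4i+9$, lies between its sends of ranks $4i+8$ and $4i+12$. Thus the graph is acyclic. ∎

**Proof of Lemma 5.** Implicit constants depend only on $R$. Put $N_i=N\,2^{\lfloor i/3\rfloor}$, and let $\nu_p(u)$ count the rings of the clock of $p$ up to time $u$. Let $G$ be the event that, for all $i$ with $t_i<\infty$, all $p$ and all $u\ge0$,
$$|\nu_p(t_i+u)-\nu_p(t_i)-\sigma_pu|\le N_i^{1/6}(1+u)^{2/3}. \tag{2}$$

*Probability of $G$.* Each $t_i$ is a stopping time, so the clocks restart there. By Doob's maximal inequality, (2) fails for given $i,p$ and some $u$ with $2^j\le1+u<2^{j+1}$ with probability at most $R\,2^{j+1}/(N_i^{1/3}2^{4j/3})$. Summing over $j$, $p$ and $i$ gives $O(N^{-1/3})$, which is below $1/4$ for large $N$. From now on assume $G$.

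*Induction.* Let $z_i$ be the number of ticks that $A$ receives between markers $i$ and $i+1$. We show by induction that $z_i\ge N_i$, and that at time $t_i$ the controller has finished with all earlier acks and markers $i+1,i+2$ are in the buffer of $A$. Readiness gives the latter claim for $i=0$, and the bound on $z_i$ for $i\le2$.

Put $L=1000N_i^{1/2}$. By (2), in each of the nine successive windows of length $L$ after $t_i$, every clock rings at least
$$L-2N_i^{1/6}(10L)^{2/3}>0$$
times. At most nine successive steps are needed to treat ack $i$ and deliver marker $i+3$. One is the send of the ack. At most four belong to $C$, counting a possible reply and a possible probe. Four belong to the relays. All of them are therefore complete by time $t_i+\delta_i$, where $\delta_i=9000N_i^{1/2}$.

Since marker $i+1$ is already in its buffer, $A$ is never blocked during $(t_i,t_{i+1}]$. It takes exactly $w_iz_i+2$ steps there, so
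$$|\sigma_Ax_i-(w_iz_i+2)|\le N_i^{1/6}(1+x_i)^{2/3}.$$
As $z_i\ge N_i$, for large $N$ this forces $x_i\ge N_i/(2R)$. Consequently
$$\sigma_Ax_i=w_iz_i\,\bigl(1+O(N_i^{-1/6})\bigr). \tag{3}$$
In particular $x_i>\delta_i$, which gives the claim about time $t_{i+1}$.

Markers $i+3$ and $i+4$ enter the buffer of $A$ during $[t_i,t_i+\delta_i]$ and $[t_{i+1},t_{i+1}+\delta_{i+1}]$ respectively. By (2), the source $F_A$ sends $O(N_i^{1/2})$ ticks in each of these intervals. Applying (2) also to $(t_i,t_{i+1}]$ gives
$$z_{i+3}=\sigma_{F_A}x_i\,\bigl(1+O(N_i^{-1/6})\bigr). \tag{4}$$
Since $\lambda w_i\ge10$, equations (3) and (4) yield $z_{i+3}\ge2z_i\ge N_{i+3}$. This completes the induction.

*Conclusions.* Part (a) follows from $t_1=x_0\ge N/(2R)$ and, for $i\ge 1$, from $t_i\ge x_{i-1}\ge N_i/(4R)\ge100\delta_i$.

Equations (3) and (4) give
$$x_{i+3}=\lambda w_{i+3}\,x_i\,(1+\varepsilon_i),\qquad\sum_i|\varepsilon_i|=O(N^{-1/6}). \tag{5}$$
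Hence $x_{i+3}\ge4\mu x_i$. Summing and using $t_0=0$ gives (b).

For (c), note that $z_0=\bar z_0$, $z_1=\bar z_1$ and $z_2=\bar z_2+O(N^{1/2})$. By (3), the quantity in (c) for $n=0$ is the quantity in (1), up to a factor $1+O(N^{-1/6})$.

Now apply (5) twice. Up to the factors $1+\varepsilon_i$, passing from $n$ to $n+1$ multiplies $x_{6n}$ by $\lambda^2W^2$, and multiplies $x_{6n+j}$ by $\lambda^2W^2\,32^{-d_j(s_{n+1})}$. So $32^{r_j^n}x_{6n+j}/x_{6n}$ changes only by those factors. Their accumulated effect is $1+O(N^{-1/6})$, uniformly in $n$. This proves (c) for large $N$. ∎

**Proof of Lemma 6.** Since $\mu\ge2$, the strong law of large numbers gives an almost surely finite $u_0$ such that $\nu_T(u)<2R\,\nu_{F_T}(u)$ for all $u\ge u_0$. After $u_0$, the timer has taken fewer steps than its ticks require, so it is never blocked. Its number of steps by a time $u\ge u_0$ thus lies between $\nu_T(u)-\nu_T(u_0)$ and $\nu_T(u)$.

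Let $c$ be the number of steps required by the starting state and buffer of $T$. If probe $n$ is sent at time $u$, then its reply is step number
$$c+2R\,\nu_{F_T}(u)+2(n+1)$$
of $T$. On $G$, Lemma 5(a,b) gives $n+1\le\log_2u$. By the strong law, there is an almost surely finite $\theta$, depending only on $c$ and the two clocks, such that on $G$ every probe sent at a time $u\ge\theta$ has its reply sent in $[0.99\mu u,\ 1.01\mu u]$.

Put $t=t_{6n+1}$ and $t'=t_{6n+3}$. By Lemma 5(a), probe $n$ is sent in $[t,1.01t]$, so its reply is sent in $[0.99\mu t,\ 1.03\mu t]$. Ack $6n+3$ is sent in $[t',1.01t']$. The controller receives messages in the order in which they are sent.

Ack $6n+4$ is sent after $t_{6n+4}\ge4\mu t$, so the reply precedes it.

Suppose that $\min r^n>0$. By Lemma 5(c), both $x_{6n+1}$ and $x_{6n+2}$ are at most $\mu x_{6n}/6\le\mu t/6$. Thus
$$t'\le(1+\mu/3)\,t\le\tfrac56\mu t.$$
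Ack $6n+3$ precedes the reply, and $s_{n+1}=s_n^+$.

Suppose that $r^n_j<0$ for some $j$. By Lemma 5(c), $t'\ge x_{6n+j}\ge3\mu x_{6n}$. By Lemma 5(b), $t'\ge4\mu t_{6n}$. Thus
$$\mu t=\mu t_{6n}+\mu x_{6n}\le\tfrac7{12}t'.$$
The reply precedes ack $6n+3$, and $s_{n+1}=s_n^-$.

If $\min r^n=0$, either outcome is a step of $M$. ∎

## C Proofs of Section 6

**Proof of Theorem 3.** Take $M$ from Lemma 3 and the system $\mathcal S(M,R)$. The structural properties and item 1 follow from Lemma 4 and Theorem 2. Fix speeds in $[1,R]$.

*Suppose that $\mathcal U$ is total.* Fix $N$ large enough for Lemma 5, and start from an $N$-ready configuration. If $G$ holds and $C$ never enters $\ell$, then probes are sent at times tending to infinity. By Lemma 6, a tail of the sequence $(s_n,r^n)$ is then an infinite run of $M$, which is impossible. So $\ell$ is reached with probability at least $3/4$.

Now start from any reachable configuration, and choose $n\ge1$ such that $A$ has not yet received marker $6n-3$. Almost surely every message is eventually received. Unless $C$ enters $\ell$, the memory will therefore receive markers $6n-3$, $6n-2$ and $6n-1$. Immediately after each of these three receptions, consider the following continuation:

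1. $A$ sends its ack.
2. $C,P_1,P_2$ run until they block.
3. $F_A$ sends $N$ ticks.

At most three markers and one probe are involved, so this continuation has at most $N+30$ steps. Each step has probability at least $1/(9R)$. If the continuation is followed all three times, then either $C$ enters $\ell$, or the configuration in which $A$ receives marker $6n$ is $N$-ready.

From every reachable configuration, $\ell$ is therefore visited with probability at least $\frac34(9R)^{-3(N+30)}$. By Lévy's zero–one law, the conditional probability of visiting $\ell$, given the first $j$ steps, converges almost surely to the indicator of that event as $j\to\infty$. It is bounded away from zero, so $\Pr_\infty(\ell)=1$.

*Suppose that $\mathcal U$ is not total.* Take $r$ from Lemma 3. For any $N$, deliver markers 0, 1 and 2 to the buffer of $A$, each followed by at least $N$ ticks. Choose the three numbers of ticks so that (1) holds with $r^0=r$. Then let $A$ receive marker 0. This finite execution has positive probability and ends in an $N$-ready configuration of value $(s_{\rm in},r)$.

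Neither $T$ nor $F_T$ has moved, so the law of $\theta$ does not depend on $N$. For large $N$, the events $G$ and $\theta\le N/(2R)$ hold together with probability at least $1/2$. In that case every probe is sent at time $\theta$ or later, by Lemma 5(a). By Lemma 6, every probe is answered in time and the sequence $(s_n,r^n)$ is a run of $M$. This run never reaches $\mathsf{halt}$, so $C$ never enters $\ell$. Hence $\Pr_\infty(\ell)<1$. ∎

**Proof of Corollary 1.** Totality of Turing machines is $\Pi^0_2$-complete, so Theorem 3 with $R=1$ gives hardness in item 1. The probability $p_n$ of visiting $\ell$ within $n$ steps is a computable rational. We have $\Pr_\infty(\ell)=1$ iff $\forall j\,\exists n\ p_n>1-1/j$, which gives membership.

An approximation algorithm would make the condition $\Pr_\infty(\ell)<1$ semidecidable, contradicting item 1. This proves item 2.

For item 3, we show that its condition is equivalent to $\Pr_\infty(\ell)=1$. The first $n$ steps have the same law at every capacity $B\ge n$, including $\infty$. So the condition implies $\Pr_\infty(\ell)=1$.

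Conversely, suppose that $\Pr_\infty(\ell)=1$, and choose $n$ with $p_n\ge1-\varepsilon$. This number of steps suffices for all $B\ge n$. Moreover $\ell$ is always reachable, so Theorem 2 gives $\Pr_B(\ell)=1$ for each of the finitely many $B<n$. Increasing the number of steps covers these capacities as well. ∎
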